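\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sim}{\mathcal{S}}
\newcommand{\Words}{\Sigma^\ast}
\newcommand{\SymbT}{\Sigma_{\$}}
\newcommand{\LE}{\mathrm{L}^\ast_{\E}}
\newcommand{\MQ}{\mathbf{MQ}}
\newcommand{\EQ}{\mathbf{EQ}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Suf}{\mathit{Suf}}
\newcommand{\row}{\mathit{row}}
\newcommand{\vd}{\mathit{vd}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Suggest}{\mathsf{Suggest}}
\newcommand{\Cover}{\mathsf{Cover}}
\newcommand{\eqdef}{\triangleq}

\title{Learning Probabilistic Deterministic Finite Automata\\ Modulo an Unknown Equivalence}
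\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carrasco, Mayr and Yovine proved that the quotient of a language model by an equivalence on next-symbol distributions can be actively learned whenever it is finite. Their learner must be handed an equivalence with this property. We show that it is enough for one to exist. Our learners run in polynomial time when the unknown equivalence ranges over uncountable or doubly exponential families. These include all partitions into semi-algebraic cells of bounded complexity over a fixed alphabet and, over any alphabet, all quantizations with breakpoints written in binary. The teacher may use any similarity coarser than the hidden equivalence. If that similarity is transitive, the minimal quotient is recovered. Otherwise, the result is a succinctly represented tolerant automaton. For the variation distance and any alphabet, tolerance $t$ is reached in polynomial time as soon as some quantization of mesh $t$, with arbitrary real breakpoints, has a small quotient. No margin is assumed and no tolerance is lost.
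\end{abstract}

\section{Introduction}\label{sec:intro}

One way to examine a neural sequence model is to query it, with a variant of Angluin's $\mathrm{L}^\ast$~\cite{angluin}, until its behavior can be summarized by a finite automaton. For an autoregressive model each query returns a next-symbol distribution, and the natural summary is a probabilistic deterministic finite automaton (PDFA). The model may return a different distribution after every prefix, so some distributions must be identified before anything finite can emerge. This paper is about finding the automaton without being told which ones.

Weiss, Goldberg and Yahav~\cite{weiss} cluster prefixes whose observed futures lie within a tolerance. Their guarantee is consistency with the data gathered so far, rather than convergence. Mayr et al.~\cite{quant,icgi} use an equivalence $\E$ instead, such as a quantization. The general theory is due to Carrasco, Mayr and Yovine~\cite{cmy}. Their main result, Theorem~31, states that if a language model $\M$ has a finite quotient modulo a given $\E$, then their algorithm $\LE$ terminates and computes that quotient. They also note that any such $\E$ finer than a similarity $\Sim$ yields an $\Sim$-tolerant PDFA, and that the outcome depends on the choice of $\E$~\cite[Proposition~33, Example~5]{cmy}. That choice is left to the user. It is a delicate one, since moving a single breakpoint of a quantization can make a finite quotient infinite.

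Other lines of work relax what the learner knows in different ways. Abstraction refinement~\cite{howar,aarts} and symbolic learning~\cite{mens} discover a partition of the inputs from differences visible in the outputs. With preference queries~\cite{hsiung} the outputs are hidden, but the teacher reveals whether two of them are equal. Teachers that answer ``don't care'' are handled with constraint solvers; see~\cite{laumen} for a recent algorithm. In our setting the learner sees two distributions and cannot tell whether their difference matters. We know of no earlier polynomial-time result for the families of equivalences treated here.

We prove three results. In each, $n$ is the size of the quotient of $\M$ modulo some equivalence $\E$ finer than the teacher's similarity $\Sim$, and $m$ is the length of the longest counterexample. The learner is given neither $\E$ nor $n$.
First, a single learner, which is not given $\Sim$ either, terminates on every $\Sim$-regular model. It takes polynomial time if $\E$ belongs to a family whose classes cut out an efficiently listable collection of subsets of any finite set (Theorem~\ref{thm:main}). When $\Sim$ is an equivalence it recovers the quotient, so the case $\Sim=\E$ contains the main result of~\cite{cmy}.
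Second, over any alphabet $\Sigma$, the same conclusions hold for all quantizations whose breakpoints are multiples of $1/\kappa$, in time polynomial in $n$, $\#\Sigma$, $m$ and $\log\kappa$ (Theorem~\ref{thm:grid}).
Third, for the variation distance with a known threshold, the breakpoints may be arbitrary real numbers (Theorem~\ref{thm:vd}).
No bound depends on the number of distributions that $\M$ produces, or on their distance to the boundaries of the classes. When $\Sim$ is not transitive, our output is a PDFA with a short description, and we do not bound its number of states by $n$.

Running $\LE$ for all candidates at once does not give these bounds. Its queries depend on earlier answers, so each query may split the candidates into groups that go on to ask different questions. We make all candidates share one table, indexed by prefixes and suffixes of counterexamples, and combine the resulting automata by a weighted vote. Several ingredients are classical. Tables of this kind and identification by enumeration go back to Gold~\cite{gold78,gold67}, and nondeterministic hypotheses built on prefixes of counterexamples were used by Yokomori~\cite{yokomori}. The vote is the elimination version of Littlestone's Winnow~\cite{littlestone}, run on a growing set of experts (compare~\cite{gofer}). Learning the components of an output separately is Moerman's idea~\cite{moerman}.

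Section~\ref{sec:models} fixes the definitions and the query model. Section~\ref{sec:cover} develops the algorithm $\Cover$, on which all three results rest. Section~\ref{sec:equiv} applies it to listable families of equivalences, and Section~\ref{sec:quant} to quantizations. Section~\ref{sec:concl} states what remains open.

\section{Language models and automata}\label{sec:models}

We follow the terminology of~\cite{cmy}. The alphabet $\Sigma$ is finite and nonempty, $\lambda$ is the empty word, and $\SymbT$ is $\Sigma$ with a terminal symbol added. Throughout, $k\eqdef\#\SymbT\geq2$, and $\Delta$ is the set of distributions over $\SymbT$. Logarithms are in base $2$.

\subsection{Similarities and equivalences}

A \emph{similarity} $\Sim$ is a reflexive and symmetric relation $\approx_\Sim$ on $\Delta$. An equivalence $\E$ on $\Delta$ is \emph{finer} than $\Sim$ if $\delta=_\E\delta'$ implies $\delta\approx_\Sim\delta'$. The similarity $(\vd,t)$ relates $\delta$ and $\delta'$ when
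\[
\vd(\delta,\delta')\eqdef\max_{\sigma\in\SymbT}|\delta(\sigma)-\delta'(\sigma)|\leq t .
\]
A \emph{quantization} assigns to each $\sigma\in\SymbT$ a partition of $[0,1]$ into finitely many intervals. It identifies $\delta$ and $\delta'$ when $\delta(\sigma)$ and $\delta'(\sigma)$ share an interval for every $\sigma$. Its \emph{mesh} is the length of its longest interval. A quantization of mesh at most $t$ is finer than $(\vd,t)$.

\subsection{Regularity}

A \emph{language model} is a function $\M:\Words\to\Delta$. A \emph{congruence} is an equivalence on $\Words$ that is preserved by appending a symbol. Each $\E$ induces the congruence
\[
u\equiv^\M_\E u' \iff \forall w\in\Words.\ \M(uw)=_\E\M(u'w).
\]
Its classes are the states of the \emph{quotient} $[\M]_\E$, which has initial state $[\lambda]$, transitions $[u]\xrightarrow{\sigma}[u\sigma]$, and label $[\M(u)]_\E$ at $[u]$. If there are $n<\infty$ classes, $\M$ is \emph{$\E$-regular of index $n$}.

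For a similarity $\Sim$, the model $\M$ is \emph{$\Sim$-regular} if some congruence $\sim$ with finitely many classes satisfies $u\sim u'\Rightarrow\M(u)\approx_\Sim\M(u')$. This restates~\cite[Definition~4]{cmy}, and it agrees with the previous notion when $\Sim$ is an equivalence. If $\M$ is $\E$-regular and $\E$ is finer than $\Sim$, then $\M$ is $\Sim$-regular.

A PDFA $A$ is a complete deterministic finite automaton with a distribution attached to each state. We write $\M_A(u)$ for the distribution at the state reached by $u$. We call $A$ \emph{$\Sim$-tolerant} if $\M_A(u)\approx_\Sim\M(u)$ for all $u$. A \emph{quotient PDFA} carries classes of distributions instead; we specify each class by one of its members.

\subsection{Queries}

The teacher holds $\M$ and $\Sim$. A membership query $\MQ(u)$ returns $\M(u)$. An equivalence query $\EQ(A)$ returns \textsc{True} if $A$ is $\Sim$-tolerant, and otherwise an arbitrary \emph{counterexample} $v$ with $\M_A(v)\not\approx_\Sim\M(v)$. For $\Sim=\E$ these are the queries of~\cite{cmy}. We let $m\geq2$ bound the lengths of the counterexamples received; the learner does not know it in advance.

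Arithmetic and comparisons on the real numbers returned by $\MQ$ have unit cost. Section~\ref{sec:quant} only compares them with each other and with rationals. A hypothesis may be \emph{succinct}: its states are bit strings, and its transitions and distributions are computed from its description in polynomial time, without access to $\M$. The time spent writing this description is charged to the learner. All our learners are deterministic.

The next example shows that trying quantizations from a list fixed in advance cannot replace knowledge of $\E$.

\begin{example}\label{ex:countable}
Let $\Sigma=\{a\}$ and $0<t\leq1/4$, and take any countable family of quantizations of mesh at most $t$. Choose $\theta\in(1/4,1/2)$ that is not an endpoint of any of their intervals. Draw the numbers $x_j=\M(a^j)(a)$ independently, with $x_j$ uniform in $(\theta-t,\theta)$, $(\theta,\theta+t)$ or $(\theta+t,\theta+2t)$ according to $j\bmod 3$. Then $\M$ has index $3$ for a quantization of mesh $t$ that uses these intervals for $a$ and their reflections for the terminal symbol.

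Each member of the family has, for the symbol $a$, an endpoint $\theta'\neq\theta$ in $(\theta-t,\theta+t)$. The language $\{a^j\mid x_j>\theta'\}$ equals any given regular language with probability zero, and almost surely no $x_j$ equals $\theta'$. Hence, almost surely, $\M$ is $\E$-regular for no $\E$ in the family, and $\LE$ terminates for none of them.~$\blacksquare$
\end{example}

\section{Learning from lists of labelings}\label{sec:cover}

\subsection{Sample automata}

For a finite $V\subseteq\Words$, let $\Pre(V)$ and $\Suf(V)$ consist of $\lambda$ and of all prefixes, respectively suffixes, of words in $V$. Given a language $L$ with characteristic function $\chi$, define $\row_V(u):\Suf(V)\to\{0,1\}$ by $\row_V(u)(w)\eqdef\chi(uw)$.

\begin{definition}
The \emph{sample automaton} $N(L,V)$ is the nondeterministic automaton with states $\row_V(u)$ for $u\in\Pre(V)$, initial state $\row_V(\lambda)$, and transitions
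\[
\row_V(u)\xrightarrow{\sigma}\row_V(u\sigma)\qquad\text{for }u\sigma\in\Pre(V).
\]
A state $q$ is accepting if $q(\lambda)=1$.
\end{definition}

The table is not made closed or consistent. Thus $N(L,V)$ depends only on the values of $\chi$ on $\Pre(V)\Suf(V)$, a set of words that does not depend on $L$.

\begin{lemma}\label{lem:agree}
For every $v\in V$, $N(L,V)$ accepts $v$ if and only if $v\in L$.
\end{lemma}
\begin{proof}
Let $v=\sigma_1\cdots\sigma_s$ and $w_i=\sigma_{i+1}\cdots\sigma_s$. The rows of the prefixes of $v$ form a run on $v$. Consider any run $q_0,\dots,q_s$ on $v$. Its $i$-th transition comes from some $u\sigma_i\in\Pre(V)$, so
\[
q_i(w_i)=\chi(u\sigma_iw_i)=q_{i-1}(w_{i-1}).
\]
Hence $q_s(\lambda)=q_0(v)=\chi(v)$.
\end{proof}

To \emph{scan} a sequence $v_1,v_2,\dots$ with $L$, start from $V_0=\emptyset$. If $N(L,V_{s-1})$ disagrees with $L$ on $v_s$, put $V_s=V_{s-1}\cup\{v_s\}$ and call step $s$ a \emph{revision}. Otherwise put $V_s=V_{s-1}$. The \emph{result} of the first $s$ steps is $N(L,V_s)$.

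\begin{lemma}\label{lem:revisions}
If $L$ is accepted by a DFA with at most $n$ states, then every scan with $L$ has fewer than $nk$ revisions.
\end{lemma}
\begin{proof}
Write $\langle u\rangle$ for the state of the DFA reached by $u$. For fixed $V$, it determines $\row_V(u)$. Define
\[
\Phi(V)\eqdef\#\{\row_V(u)\mid u\in\Pre(V)\}+\#\{(\langle u\rangle,\sigma)\mid u\sigma\in\Pre(V)\}.
\]
Both terms are nondecreasing in $V$, and $1\leq\Phi(V)\leq n+n(k-1)=nk$.

Suppose $V\subseteq V'$ and $\Phi(V)=\Phi(V')$. Then $V$ and $V'$ give the same pairs $(\langle u\rangle,\sigma)$, so $\Pre(V)$ and $\Pre(V')$ reach the same states of the DFA. Restriction to $\Suf(V)$ therefore maps the states of $N(L,V')$ onto those of $N(L,V)$. It is a bijection, because the two automata have equally many states. It preserves the initial state and acceptance. It also matches the transitions, since in both automata these are the images of the same pairs $(\langle u\rangle,\sigma)$. So the two automata accept the same language.

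By Lemma~\ref{lem:agree}, a revision changes the accepted language. Hence it increases $\Phi$.
\end{proof}

\subsection{Algorithm $\Cover$}

We describe the algorithm abstractly, since it will be used in three ways. It has query access to a function $g:\Words\to Y$. There is a set of \emph{answers}, each of which is \emph{valid} for some elements of $Y$. A \emph{predictor} $h$ maps each word to an answer or to $\bot$. It \emph{errs} on $v$ if $h(v)=\bot$ or $h(v)$ is not valid for $g(v)$.

$\Cover$ maintains a predictor and is repeatedly given a word on which the current predictor errs. It never tests validity. It has two procedures as parameters:
\begin{itemize}
\item $\Suggest(y)$ returns at most $c$ answers, for $y\in Y$, where $c\geq1$;
\item $\List(D)$ returns a list of subsets of a finite set $D\subseteq Y$, in time polynomial in $\#D$ and $k$.
\end{itemize}
Implicit constants may depend on this last polynomial. We also fix an enumeration of all DFA over $\Sigma$ by increasing size, whose first $p$ members can be generated in time polynomial in $p$ and $k$.

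\begin{description}
\item[Pools] The algorithm stores the \emph{history} of words received and a sequence of \emph{pools}, both initially empty. A pool consists of an answer and a multiset of automata with positive weights. It \emph{fires} on $u$ if its automata that accept $u$ have total weight at least $1$.

\item[Predictor] $h(u)$ is the answer of the first pool that fires on $u$, or $\bot$ if none does. The tuple of the sets of states reached in all the automata is updated deterministically by each symbol, and it determines $h(u)$. Thus $h$ is computed by a succinct deterministic finite automaton.

\item[Update] On receiving $v$, append it to the history. If $h(v)\neq\bot$, perform an elimination. Otherwise perform a promotion.

\item[Elimination] In the pool that supplied $h(v)$, delete every automaton that accepts $v$.

\item[Promotion] Let this be the $p$-th promotion, and let $V$ be the set of words in the history.
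\begin{enumerate}
\item In every pool, double the weight of each automaton that accepts $v$.
\item Open an empty pool for each answer in $\Suggest(g(v))$.
\item Query $g$ on $\Pre(V)\Suf(V)$, and let $D$ be the set of values obtained.
\item For each $X\in\List(D)$, scan the history with $g^{-1}(X)$. Let the \emph{batch} $\mathcal N$ consist of the results, together with the first $p$ DFA of the enumeration.
\item Add a copy of $\mathcal N$ to every pool, with weight $2^{-\lceil\log\#\mathcal N\rceil}$ for each new automaton.
\end{enumerate}
\end{description}

Step~4 needs no queries beyond those of step~3. Moreover, if $X=Z\cap D$ for some $Z\subseteq Y$, it gives the same result as a scan with $g^{-1}(Z)$. During the first $T$ updates we have $\#D\leq(Tm+1)^2$, where $m$ bounds the lengths of the words received. So, whatever $g$ is, these updates take time polynomial in $T$, $c$, $k$ and $m$, plus at most $T$ calls to $\Suggest$.

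\subsection{Termination and complexity}

\begin{lemma}\label{lem:elim}
If $P$ of the first $T$ updates are promotions, then $T\leq3cP^2$.
\end{lemma}
\begin{proof}
There are at most $cP$ pools. At a promotion no pool fires, so step~1 adds less than $1$ to the weight of each pool. Step~5 adds at most $1$. The total weight ever added is thus at most $2cP^2$. Each elimination removes weight at least $1$. Hence $T\leq P+2cP^2$.
\end{proof}

\begin{definition}\label{def:cover}
A \emph{cover} is a family of regular languages $L_1,\dots,L_r$ with union $\Words$ such that, for each $i$ and each $v\in L_i$, some answer in $\Suggest(g(v))$ is valid for all of $g(L_i)$. The cover is \emph{$n$-listed} if $r\leq n$ and, for each $i$:
\begin{enumerate}
\item $L_i$ is accepted by a DFA with at most $n$ states;
\item $L_i=g^{-1}(Z_i)$ for a set $Z_i$ such that $Z_i\cap D\in\List(D)$ for every finite $D\subseteq Y$.
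\end{enumerate}
\end{definition}

A cover is used only in the analysis. Given one, \emph{charge} each promotion to the least $i$ such that $L_i$ contains the word received. The first promotion charged to $i$ opens a pool whose answer is valid for all of $g(L_i)$. Fix one such pool and call it \emph{pool $i$}.

\begin{lemma}\label{lem:doubling}
Suppose that after update $s$, pool $i$ contains an automaton $N$ of weight at least $2^{-\ell}$, where $\ell\in\mathbb N$. Suppose also that $N$ agrees with $L_i$ on the words received in updates $s+1,\dots,s'$. Then at most $\ell$ of these updates are promotions charged to $i$.
\end{lemma}
\begin{proof}
If one of these words $v$ causes an elimination in pool $i$, the answer of the pool is not valid for $g(v)$. Then $v\notin L_i$, so $N$ rejects $v$ and survives. If $v$ causes a promotion charged to $i$, then $v\in L_i$, so $N$ accepts $v$. As the pool does not fire, the weight of $N$ is less than $1$, and it is then doubled. This can happen at most $\ell$ times.
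\end{proof}

\begin{proposition}\label{prop:cover}
If a cover exists, every sequence of updates of $\Cover$ is finite. If an $n$-listed cover exists, the number of updates is $O(c\,n^4k^2\log^2(cnkm))$.
\end{proposition}
\begin{proof}
Suppose there are infinitely many updates. By Lemma~\ref{lem:elim}, infinitely many promotions are charged to some $i$. A DFA for $L_i$ occurs in the enumeration, so it eventually enters pool $i$ with positive weight. This contradicts Lemma~\ref{lem:doubling}.

Now let the cover be $n$-listed, and let $v_1,\dots,v_T$ be the history. All batches have size at most $2^\ell$ for an integer $\ell=O(\log(kTm))$. Fix $i$, and let $V_0,\dots,V_T$ be the sets produced by scanning the history with $L_i$. An \emph{epoch} is a maximal interval of indices $s$ on which $V_s$ is constant. By Lemma~\ref{lem:revisions} there are at most $nk$ epochs.

Let $s$ be the first promotion charged to $i$ in some epoch. Since $Z_i\cap D\in\List(D)$, this promotion puts $N(L_i,V_s)$ into pool $i$ with weight at least $2^{-\ell}$. The later steps of the epoch are not revisions, so this automaton agrees with $L_i$ on their words. By Lemma~\ref{lem:doubling}, the epoch contains at most $\ell+1$ promotions charged to $i$.

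Summing over the epochs and over $i$ gives $P\leq n^2k(\ell+1)$. By Lemma~\ref{lem:elim},
\[
T=O\big(c\,n^4k^2\log^2(kTm)\big).
\]
Since $\log^2x=O(\sqrt x)$, this first gives $T\leq(cnkm)^{O(1)}$. Substituting inside the logarithm gives the claim.
\end{proof}

\section{Learning with unknown equivalence relations}\label{sec:equiv}

\subsection{Listable families}

\begin{definition}
A procedure $\List$ \emph{lists} an equivalence $\E$ if $Z\cap D\in\List(D)$ for every class $Z$ of $\E$ and every finite $D\subseteq\Delta$. A family of equivalences is \emph{listable} if a single procedure, running in time polynomial in $\#D$ and $k$, lists all its members.
\end{definition}

The definition concerns one class at a time. The family may induce exponentially many partitions of $D$, as in the last of the following listable families.

\begin{description}
\item[One known equivalence] If $\E$ is decidable in polynomial time, return its classes within $D$ and the empty set.

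\item[Truncation at an unknown level] For a real $\theta$, identify distributions that have the same set $\{\sigma\mid\delta(\sigma)>\theta\}$. The induced partition of $D$ changes at no more than $k\,\#D$ values of $\theta$, so all these partitions can be computed. The same argument applies if the set is the shortest initial segment of the ranking of symbols with mass at least $\theta$.

\item[Cells of bounded complexity] Fix $k$ and a constant $b$. Consider all equivalences in which each class is a Boolean combination of at most $b$ inequalities $f(\delta)>0$, where $f$ is a real polynomial of degree at most $b$. Different classes may use different polynomials, and their number is unrestricted. This includes every partition of $\Delta$ by boxes or by simplices.

To list the family, note that $f(\delta)$ is linear in the $d=O(1)$ coefficients of $f$. The sets $\{f>0\}$ therefore have VC dimension at most $d$, and by Sauer's lemma~\cite{sauer} they cut out at most $(\#D+1)^d$ subsets of $D$. Generate these by adding the points of $D$ one at a time. Testing an extension amounts to solving linear inequalities in $d$ unknowns, which Fourier--Motzkin elimination does in polynomial time for constant $d$. Finally, form all Boolean combinations of $b$ of the subsets found.
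\end{description}

\subsection{Recovering the quotient}

The algorithm $\LE$ needs to compare distributions modulo $\E$. Once a hypothesis has been accepted, the teacher can be made to perform these comparisons.

\begin{lemma}\label{lem:quotient}
Let $\Sim$ be an equivalence and let $\M$ be $\Sim$-regular of index at most $n$. Given a succinct $\Sim$-tolerant PDFA $A$, a learner that does not know $\Sim$ can compute an explicit quotient PDFA isomorphic to $[\M]_\Sim$, in time polynomial in $n$, $k$, $m$ and the description length of $A$.
\end{lemma}
\begin{proof}
For words $u,u'$, let $A_{u,u'}$ output $\M(u')$ on $u$ and agree with $A$ on all other words. It is obtained as the product of $A$ with a DFA for $\{u\}$. The only possible counterexample to it is $u$, so
\[
\EQ(A_{u,u'})=\textsc{True}\iff\M(u)=_\Sim\M(u').
\]
Run $\mathrm{L}^\ast_\Sim$, specifying each class in a hypothesis by an entry of the table. Apart from its own equivalence queries, that algorithm uses $\Sim$ only to compare two entries. We do this with the test above and discard any counterexample to the test. By~\cite[Theorem~31]{cmy}, the run ends with a quotient PDFA isomorphic to $[\M]_\Sim$.

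The number of inequivalent state rows in its table never exceeds $n$. This number increases with each closing step, with each consistency step, and between consecutive hypotheses~\cite[Lemmas~22 and~26--28]{cmy}. A closing step adds a one-symbol extension of a state row, a consistency step adds a one-symbol extension of a column, and a counterexample adds its prefixes. The table thus has $O(knm)$ rows and at most $n$ columns, indexed by words of length $O(m+n)$. The time bound follows.
\end{proof}

\subsection{Correctness and termination}

Our first learner runs $\Cover$ with $g=\M$. The answers are distributions, $\delta'$ is valid for $\delta$ when $\delta'\approx_\Sim\delta$, and $\Suggest(\delta)\eqdef\{\delta\}$. The learner turns the predictor into a succinct PDFA by replacing $\bot$ with the uniform distribution, and submits it to $\EQ$. It stops on \textsc{True} and otherwise passes the counterexample to $\Cover$. Its only inputs are $\Sigma$ and $\List$.

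\begin{theorem}\label{thm:main}
Let $\List$ be any polynomial-time listing procedure, $\Sim$ any similarity, and $\M$ any $\Sim$-regular language model.
\begin{enumerate}
\item The learner terminates with an $\Sim$-tolerant PDFA.
\item Suppose $\M$ is $\E$-regular of index $n$ for some $\E$ that is finer than $\Sim$ and listed by $\List$. Then the learner asks $O(n^4k^2\log^2(nkm))$ equivalence queries and runs in time polynomial in $n$, $k$ and $m$.
\item If $\Sim$ is an equivalence, the learner followed by the procedure of Lemma~\ref{lem:quotient} computes a quotient PDFA isomorphic to $[\M]_\Sim$. Under the hypothesis of item~2, the total time is polynomial in $n$, $k$ and $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The predictor errs on every counterexample, so all updates are legitimate. The learner stops only with an $\Sim$-tolerant PDFA.

For item~1, let $L_1,\dots,L_r$ be the classes of a congruence witnessing $\Sim$-regularity. They are regular languages. For $v\in L_i$, the answer $\M(v)$ is valid for all of $\M(L_i)$. So they form a cover, and Proposition~\ref{prop:cover} gives termination.

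For item~2, let $Z_1,\dots,Z_r$ be the classes of $\E$ that meet the image of $\M$, and let $L_i=\M^{-1}(Z_i)$. The $L_i$ are disjoint nonempty unions of classes of $\equiv^\M_\E$. Hence $r\leq n$, and each is accepted by a DFA with $n$ states. Since $\E$ is finer than $\Sim$ and is listed by $\List$, they form an $n$-listed cover. Apply Proposition~\ref{prop:cover} with $c=1$.

Item~3 follows from Lemma~\ref{lem:quotient}. Under the hypothesis of item~2, $\equiv^\M_\E$ is finer than $\equiv^\M_\Sim$, so the latter has at most $n$ classes.
\end{proof}

The bound in item~2 holds for all admissible $\E$ at once. In particular, it holds for the one with the smallest quotient.

\section{Learning with unknown quantizations}\label{sec:quant}

The classes of a quantization are boxes, so Theorem~\ref{thm:main} covers all quantizations over a fixed alphabet. The exponent of its running time, however, grows with $k$. We now remove this dependence by applying $\Cover$ to the coordinates
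\[
g_\sigma(u)\eqdef\M(u)(\sigma),\qquad\sigma\in\SymbT .
\]
In this section $Y=[0,1]$, and $\List(D)$ returns the empty set and all sets of consecutive elements of $D$. It thus contains $Z\cap D$ for every interval $Z$. Answers are intervals, and an interval is valid for the numbers it contains. The learner can therefore check with $\MQ(v)$ whether a predictor errs on $v$.

\subsection{Arbitrary similarities}

Let $\kappa\geq2$ be an integer. A \emph{$\kappa$-quantization} is given by sets $\Theta_\sigma\subseteq\{1,\dots,\kappa\}$, and it identifies $\delta$ and $\delta'$ when
\[
\forall\sigma\in\SymbT.\ \forall j\in\Theta_\sigma.\quad \delta(\sigma)\geq j/\kappa\iff\delta'(\sigma)\geq j/\kappa .
\]
The relation $=_\kappa$ of~\cite{cmy} is the case $\Theta_\sigma=\{1,\dots,\kappa-1\}$. The learner is given $\kappa$ in binary, but neither the sets $\Theta_\sigma$ nor $\Sim$.

Let $B=\lceil\log\kappa\rceil$. Halve $\{1,\dots,\kappa\}$ recursively down to singletons, and call all the sets that arise \emph{blocks}. Each $j$ lies in at most $B+1$ blocks. Any interval of $\{1,\dots,\kappa\}$ can be split, in time polynomial in $B$, into $O(B)$ blocks.

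\begin{description}
\item[Separators] For a symbol $\sigma$ and a block $I=\{a,\dots,b\}$, the \emph{separator} $(\sigma,I)$ is a copy of $\Cover$ for $g_\sigma$ in which $\Suggest$ always returns the two answers $[a/\kappa,2)$ and $[0,b/\kappa)$. Initially no separator has been started, and a counter $e$ is $0$. A started separator is \emph{consulted} whenever it has been updated at most $e$ times.

\item[Hypothesis] On a word $u$, intersect $[0,2)$ with the answers of the consulted separators for $\sigma$, obtaining $[\lo_\sigma,\hi_\sigma)$. If a consulted separator returns $\bot$, or if no distribution lies in all these intervals, output the uniform distribution. A distribution lies in them exactly when they are nonempty and $\sum_\sigma\lo_\sigma\leq1<\sum_\sigma\hi_\sigma$. In that case output
\begin{equation}\label{eq:point}
y(\sigma)\eqdef\lo_\sigma+\alpha(\hi_\sigma-\lo_\sigma),
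\qquad
\alpha\eqdef\frac{1-\sum_\sigma\lo_\sigma}{\sum_\sigma(\hi_\sigma-\lo_\sigma)} .
\end{equation}
Since $0\leq\alpha<1$, this is such a distribution. The rule defines a succinct PDFA on the product of the predictors, which is submitted to $\EQ$.

\item[Counterexamples] Let $v$ be a counterexample. If some consulted separator errs on $v$, update one such separator with $v$. Otherwise perform an expansion.

\item[Expansion] Let $x=\M(v)$, and let $y$ be the output of the hypothesis on $v$. For each $\sigma$, split
\[
G_\sigma\eqdef\big\{j\ \big|\ \min(x(\sigma),y(\sigma))<j/\kappa\leq\max(x(\sigma),y(\sigma))\big\}
\]
into $O(B)$ blocks $I$, and start those separators $(\sigma,I)$ that have not been started yet. Then increase $e$ by one.
\end{description}

For the analysis, suppose $\M$ is $\E$-regular of index $n$ for a $\kappa$-quantization $\E$ finer than $\Sim$. Call $(\sigma,j)$ a \emph{boundary} if, for some word $u$, $j$ is the largest element of $\Theta_\sigma$ with $j/\kappa\leq g_\sigma(u)$ or the smallest with $j/\kappa>g_\sigma(u)$. These elements depend only on the $\E$-class of $\M(u)$, so there are at most $2nk$ boundaries.

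\begin{lemma}\label{lem:expansion}
In every expansion there are a boundary $(\sigma,j)$ and a block $I\ni j$ in the splitting of $G_\sigma$ such that the rejected hypothesis did not consult $(\sigma,I)$.
\end{lemma}
\begin{proof}
No consulted separator errs on $v$, so $x$ satisfies all their answers. By construction, so does $y$. Since $v$ is a counterexample, $x\neq_\E y$, and so $G_\sigma$ meets $\Theta_\sigma$ for some $\sigma$. Let $j\in G_\sigma\cap\Theta_\sigma$ be nearest to $\kappa x(\sigma)$. Then $(\sigma,j)$ is a boundary.

Let $I=\{a,\dots,b\}\subseteq G_\sigma$ be the block of the splitting that contains $j$. The smaller of $x(\sigma)$ and $y(\sigma)$ is below $a/\kappa$, and the larger is at least $b/\kappa$. Neither answer of $(\sigma,I)$ contains both numbers. Hence this separator was not consulted.
\end{proof}

\begin{theorem}\label{thm:grid}
Let $\Sim$ be any similarity, and let $\M$ be $\E$-regular of index $n$ for some $\kappa$-quantization $\E$ finer than $\Sim$. Given only $\Sigma$ and $\kappa$, the learner computes a succinct $\Sim$-tolerant PDFA in time polynomial in $n$, $k$, $m$ and $\log\kappa$. If $\Sim$ is an equivalence, a quotient PDFA isomorphic to $[\M]_\Sim$ is obtained within a bound of the same form.
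\end{theorem}
\begin{proof}
Call $(\sigma,I)$ \emph{good} if $I$ contains some $j\in\Theta_\sigma$. The languages $\{u\mid g_\sigma(u)\geq j/\kappa\}$ and $\{u\mid g_\sigma(u)<j/\kappa\}$ are then unions of classes of $\equiv^\M_\E$. The first answer of the separator is valid throughout the first language, and the second throughout the second. So the nonempty ones form an $n$-listed cover.

There are finitely many good separators, and by Proposition~\ref{prop:cover} each is updated finitely often. Let $R$ be the largest number of updates of any of them, or $0$ if there is none. The same proposition gives $R=O(n^4k^2\log^2(nkm))$.

Once $e\geq R$, every good separator that has been started is consulted. By Lemma~\ref{lem:expansion}, each further expansion starts a new separator $(\sigma,I)$ with $j\in I$ for some boundary $(\sigma,j)$. There are at most $2nk(B+1)$ such separators. Hence, throughout the run,
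\[
e\leq e_{\max}\eqdef R+2nk(B+1).
\]
Consequently $O(kBe_{\max})$ separators are started. Each of them, good or not, is updated at most $e_{\max}+1$ times. Every counterexample causes an update or an expansion, so the learner stops after $O(kBe_{\max}^2)$ equivalence queries. Its time is polynomial, because the cost of $T$ updates of $\Cover$ is polynomial in $T$, $k$ and $m$ whether or not a cover exists. The last claim follows from Lemma~\ref{lem:quotient}.
\end{proof}

\subsection{Variation distance}

For $\Sim=(\vd,t)$ with $t$ known, the precision $\kappa$ can be dropped altogether. The reason is that a distribution has only $k-1$ degrees of freedom, which leaves room to enlarge each interval slightly. The next lemma is an explicit instance of Bohnenblust's bound on the radius of a convex set~\cite{bohnenblust}.

\begin{lemma}\label{lem:center}
For $\sigma\in\SymbT$, let $J_\sigma$ be a closed interval with rational endpoints and length at most $tk/(k-1)$. Let $Q=\{\delta\in\Delta\mid\forall\sigma.\ \delta(\sigma)\in J_\sigma\}$. In polynomial time one can decide whether $Q$ is empty and, if it is not, compute $y\in\Delta$ with $\vd(y,\delta)\leq t$ for all $\delta\in Q$.
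\end{lemma}
\begin{proof}
If some $J_\sigma$ misses $[0,1]$, then $Q$ is empty. Otherwise write $J_\sigma\cap[0,1]=[a_\sigma,b_\sigma]$. Then $Q\neq\emptyset$ exactly when $\sum_\sigma a_\sigma\leq1\leq\sum_\sigma b_\sigma$. In that case the least and greatest values of $\delta(\sigma)$ on $Q$ are
\[
\lo_\sigma=\max\Big(a_\sigma,\,1-\sum_{\sigma'\neq\sigma}b_{\sigma'}\Big),
\qquad
\hi_\sigma=\min\Big(b_\sigma,\,1-\sum_{\sigma'\neq\sigma}a_{\sigma'}\Big).
\]
Let $w_\sigma=\hi_\sigma-\lo_\sigma$ and $W=\sum_\sigma w_\sigma$. If $W=0$, return the only point of $Q$. Otherwise define $y$ and $\alpha$ by Eq.~\ref{eq:point}, and choose $\rho$ with $w_\rho\geq W/k$. Then
\begin{align*}
\alpha W&=1-\textstyle\sum_\sigma\lo_\sigma\geq w_\rho
 &&\text{since some $\delta\in Q$ has $\delta(\rho)=\hi_\rho$,}\\
(1-\alpha)W&=\textstyle\sum_\sigma\hi_\sigma-1\geq w_\rho
 &&\text{since some $\delta\in Q$ has $\delta(\rho)=\lo_\rho$.}
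\end{align*}
Thus $1/k\leq\alpha\leq1-1/k$. It follows that $y\in\Delta$ and that $|y(\sigma)-\delta(\sigma)|\leq(1-1/k)w_\sigma\leq t$ for all $\delta\in Q$ and all $\sigma$.
\end{proof}

\begin{theorem}\label{thm:vd}
Let $\Sim=(\vd,t)$ with $t>0$ rational. Let $\M$ be $\E$-regular of index $n$ for some quantization $\E$ of mesh at most $t$, with arbitrary real breakpoints. Given only $\Sigma$ and $t$, one can learn a succinct PDFA $A$ such that
\[
\forall u\in\Words.\quad\vd(\M_A(u),\M(u))\leq t,
\]
with $O(n^4k^4\log^2(nkm))$ equivalence queries and in time polynomial in $n$, $k$, $m$ and the bit length of $t$.
\end{theorem}
\begin{proof}
Let $\gamma=t/(k-1)$. Run one copy of $\Cover$ for each $g_\sigma$, with the answers $[j\gamma,(j+k)\gamma]$ for $j\in\mathbb Z$. Let $\Suggest(x)$ return the answers that contain $x$. There are at most $c=k+1$ of them, and binary search finds them in time polynomial in $k$ and the bit length of $t$.

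Fix $\sigma$, and let $Z_1,\dots,Z_r$ be the intervals of $\E$ for $\sigma$ that meet the image of $g_\sigma$. The languages $g_\sigma^{-1}(Z_i)$ are disjoint nonempty unions of classes of $\equiv^\M_\E$. So $r\leq n$, and each has a DFA with $n$ states. For $j=\lfloor(\inf Z_i)/\gamma\rfloor$ we have
\[
j\gamma\leq\inf Z_i\leq\sup Z_i<(j+1)\gamma+t=(j+k)\gamma .
\]
Thus some answer contains $Z_i$, and it is suggested at every point of $Z_i$. These languages therefore form an $n$-listed cover. By Proposition~\ref{prop:cover}, each copy admits only finitely many updates, and their number is $O(n^4k^3\log^2(nkm))$.

The hypothesis is the product of the $k$ predictors. On a word $u$ it applies Lemma~\ref{lem:center} to their answers, which have length $k\gamma=tk/(k-1)$, and outputs $y$. If some predictor returns $\bot$ or $Q$ is empty, it outputs the uniform distribution.

If no predictor errs on $v$, then $\M(v)\in Q$, so $v$ is not a counterexample. Hence each counterexample is an error of some copy, which the learner identifies with $\MQ(v)$ and updates. Summing over the $k$ copies gives the bounds.
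\end{proof}

In particular, for rational $t$, the model of Example~\ref{ex:countable} is learned with $O(\log^2m)$ equivalence queries, although its outputs accumulate on both sides of the hidden breakpoint $\theta$.

\section{Conclusions}\label{sec:concl}

The equivalence that makes a language model regular does not have to be an input of the learning algorithm. Termination and recovery of the quotient require no knowledge of it. Polynomial time requires only that it lie in a listable family, or in one of the families of quantizations of Section~\ref{sec:quant}. The same algorithms work against a non-transitive similarity and meet it exactly, at a cost governed by the best equivalence in the family.

Two questions remain open. For a non-transitive similarity, we do not know whether the succinct output can be replaced, in polynomial time, by a PDFA with polynomially many states. We also do not know whether polynomial time is possible for every partition into convex classes, such as an unknown Voronoi partition, where a single class may have many facets.

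\end{document}
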